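# Feasible Path Identification at the Fourth-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner holding a library of $m$ candidate paths must find a collision-free one, or refute them all, while paying for every edge it checks. With independent edges this is Bernoulli decision region determination, or equivalently stochastic evaluation of a monotone DNF. Published approximation ratios are at least linear in $m$, unless they depend on the number of edges or on the smallest probability. We present BRaCE, a polynomial-time policy with ratio $m^{1/4+\varepsilon}+2^{O_\varepsilon(1+\ell)}$, where $\ell$ bounds the expected number of blocked edges on a path. Costs and probabilities are arbitrary, and the benchmark is the optimal adaptive policy. The ratio is $O(m^{1/4+\varepsilon})$ whenever $\ell=o(\log m)$. Under the Hypergraph Dense versus Random conjecture, the exponent $1/4$ is optimal even for paths of constant length.

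## 1 Introduction

Collision checking often dominates the running time of a motion planner. Choudhury et al. [1] asked how to order these checks when the planner has a library of paths and an independent prior on the edges. They cast the question as decision region determination with Bernoulli tests (Bern-DRD) and proposed the greedy policy BiSECt.

Their ratio is $2m\log(1/p_{\min})+1$, where $p_{\min}$ is the probability of the least likely world. With $n$ edges, $p_{\min}\le 2^{-n}$, so this is weaker than the factor $n$ obtained by checking the cheapest edge first. How close an efficient policy can come to the optimum was left open.

The difficulty lies in choosing a part of the library whose paths share enough edges to be checked together. The static version of this choice is Minimum $k$-Union, for which the exponent $1/4$ is achievable and conjecturally optimal [11]. An adaptive policy, however, may use a different part of the library on every run. We show that the same exponent can be reached against such policies.

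We make the following contributions:

1. We give a policy with ratio $m^{1/4+\varepsilon}+2^{O_\varepsilon(1+\ell)}$ (Theorem 1). The first term dominates if paths have $o(\log m)$ edges, or only $o(\log m)$ blocked edges in expectation. It also dominates for paths of any length if all edge probabilities are below a constant depending on $\varepsilon$.
2. We prove a matching conditional lower bound of $m^{1/4-\varepsilon}$ for paths of constant length (Theorem 2).
3. We develop *steering*, a way to condition the optimal policy on an unlikely event while accounting for the luck this introduces.

One may always take $\ell\le\ln(8m)$. We do not settle the top of this range, $\ell=\Theta(\log m)$.

## 2 Problem Formulation

### 2.1 Paths as regions

Each uncertain edge is a *test* $e\in E$. It costs $c_e>0$ and passes independently with probability $\theta_e\in(0,1)$. Write $P(A)=\prod_{e\in A}\theta_e$. A set of tests is *valid* if all of them would pass, and *verified* once all have been performed and have passed.

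Each of the $m$ paths is a *region* $R\subseteq E$. A policy performs tests until some region is verified or every region contains a failed test. OPT is the least expected cost of a policy.

### 2.2 Expected number of blocked edges

We are given $\ell\le\ln(8m)$ such that

$$\sum_{e\in A}(1-\theta_e)\le\ell\quad\text{for every subset $A$ of a region with } P(A)\ge \tfrac1{8m}.$$

The least of the following three numbers is a valid choice:

- $\ln(8m)$;
- the largest expected number of failing tests in a region;
- $\ln(8m)/\ln(1/\max_e\theta_e)$.

## 3 Related Work

Lazy planners postpone edge evaluation [2], and Bhardwaj et al. [3] study their edge selectors under a prior. BiSECt builds on the submodular surrogate of Chen et al. [4]. Bounds of this kind, including those of Navidi et al. [5], involve the logarithm of the number of worlds, which is linear in $n$ here.

In Boolean function evaluation, Kaplan et al. [6] and Deshpande et al. [7] obtain logarithmic ratios when an equivalent short CNF is also supplied. For a monotone DNF alone, the closest work is by Allen et al. [8]. With $\rho=\min_e\min(\theta_e,1-\theta_e)$, they obtain $\max\{2m,\frac2\rho(1+\ln m)\}$ in general and $4/\rho^r$ for terms of length $r$. They also prove logarithmic hardness. Recent work treats spanning tree identification [9].

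Our search follows the log-density method of Bhaskara et al. [10] and Chlamtáč, Dinitz and Makarychev [11]. The exponent $1/4$ and the alternation of *hair* and *backbone* steps come from these papers. We also borrow peeling from densest subgraph algorithms [12], coordinatewise coupling with a conditioned measure from Marton [13], and the choice of a spread link from work on sunflowers [14]. Appendix D uses Khasminskii's tail argument [15]. The integration over budgets in Appendix G follows the style of latency analyses [16].

## 4 The Bernoulli Record Caterpillar Expansion Algorithm

BRaCE searches for a weighted sublibrary whose chance of success pays for its tests. If the current sublibrary contains none, the obstruction is used to build new ones. We show that this succeeds within $O(1/\varepsilon)$ steps.

### 4.1 Preliminaries: goals, records and pieces

Fix $\varepsilon\in(0,1/10]$ and put

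$$J=\lceil 24/\varepsilon\rceil,\quad \eta=\frac{\varepsilon}{32(J+2)},\quad L=\lfloor2\ell\rfloor+1,\quad w=(J+1)L,$$

$$M=\max\{m,2^{CL}\},\quad g=M^{1/4+\varepsilon},\quad H=M^\eta .$$

The constant $C=C(\varepsilon)$ is chosen last. Constants in $O(\cdot)$ depend on $\varepsilon$ but not on $C$. We write $x\lesssim y$ if $x/y$ is at most a product of $O(1)$ factors of the forms

$$2^{O(L)},\qquad O(\log M),\qquad \binom{O(\log M)+w}{w}.$$

Since $L\le(\log_2M)/C$, such a product is at most $M^\delta$ for any prescribed $\delta(\varepsilon)>0$ once $C$ is large.

Fix the current observations. Delete refuted regions and performed tests. Fix a budget $B$ and scale costs so that $B=1$.

A region is a *candidate* if its cost is at most 1 and its probability is at least $1/(8m)$. Its *hard part* consists of its tests with $\theta_e<1/2$. The hard part has at most $L$ tests, and the rest of the region is valid with probability at least $4^{-\ell}$. Let $n(A)$ count the candidates whose hard part contains $A$.

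A *goal of level $j$* is a subset $T$ of a hard part, together with a randomized procedure called its *finisher*. Conditional only on $T$ being valid, the finisher completes the verification of a region with probability at least $p_j$ and has expected cost at most $K_j$, where

$$p_0=4^{-\ell},\qquad p_{j+1}=p_j^2/2^{w+1},\qquad K_j=1+3jw2^wg .$$

The goals of level 0 are the hard parts, finished by testing the rest of the region.

Give each test $e$ a *phantom* $\tilde e$, a free independent coin of bias $\theta_e$. Extend $P$ to phantoms. For a set $D$ of tests and phantoms, let $D^\flat$ be the underlying set of tests.

A *record* $\rho$ consists of a goal $T_\rho$, a set $S_\rho$ of tests disjoint from $T_\rho$, and a weight $\omega_\rho>0$. Put $V_\rho=T_\rho\cup\tilde S_\rho$. The set $S_\rho$ remembers the outcomes that made the goal worth considering. Our policy simulates these outcomes with phantoms.

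A *piece* is a list of records. Define

$$\mu(A)=\sum_{\rho:\,A\subseteq V_\rho}\omega_\rho P(V_\rho\setminus A).$$

The *mass* of the piece is $\mu(\emptyset)$. The piece is *proper* if, for every goal $T$ and set $U$ of phantoms,

$$\sum_{\rho:\,T_\rho=T,\ U\subseteq \tilde S_\rho}\omega_\rho P(\tilde S_\rho\setminus U)\le1. \tag{1}$$

In particular, all weights in a proper piece are at most 1.

### 4.2 A simple subproblem: pieces that pay for their tests

Fix a *granted* set $A\subseteq V_\rho$ and a *rate* $t>0$. The *closure* $B_\rho$ starts as $A\cup\tilde S_\rho$. Repeatedly add a test $e\in T_\rho\setminus B_\rho$ that satisfies one of these rules:

- **(a)** $c_e\le gP(V_\rho\setminus B_\rho)$.
- **(b)** $\theta_e\,\mu(D\cup\{e\})\ge tc_e$ for some $D$ with $A\subseteq D\subseteq B_\rho$.
- **(c)** $n(D\cup\{e\})\ge P(D)c_eM/g$ for some $D\subseteq B_\rho\cap E$.

The test is paid for by the record, the piece, or the whole library, respectively. Rule (c) is used only when $A=\emptyset$. The record is *solved* if $B_\rho$ reaches $V_\rho$.

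A procedure *touches* a candidate if it performs a test in its hard part. Let $N_{\rm touch}$ count the touched candidates.

**Lemma 1.** *Suppose all records of a proper piece have level-$j$ goals, contain $A$, have at most $w$ elements, and are solved at rate $t$. Let $0<\lambda\le1$, and suppose $\lambda\mu(A')\le H'$ for all $A'\supseteq A$. Conditional on $A\cap E$ being valid, some efficient procedure completes the verification of a region with probability at least*

$$\frac{p_j^2\,\lambda\mu(A)}{1+2^wH'}.$$

*Its expected cost is at most*

$$w2^w\mu(A)/t+\lambda\mu(A)(wg+K_j)+L2^Lg\,\mathbb E[N_{\rm touch}]/M .$$

*The last term is absent if rule (c) is not used.*

*Proof.* See Appendix A.

### 4.3 Peeling and growing pieces

For $k$ a power of two, let $\mathcal G_{j,k}$ be the set of level-$j$ goals with $1/k\le P(T)<2/k$. Algorithm 1 processes a piece over $\mathcal G_{j,k}$. In it, $\mu$ always refers to the records still present.

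> **Algorithm 1: Peel**
>
> 1. While $\max_A\mu(A)\ge H$:
>    - Take a maximizer $A$ and the power of two $\nu$ with $\nu\le\mu(A)<2\nu$.
>    - Compute the closures of the records containing $A$, with $A$ granted, rate $\nu/g$, and rules (a) and (b).
>    - If all are solved, declare $A\cap E$ a goal of level $j+1$ and discard these records.
>    - Otherwise move one unsolved record, with its closure, to *batch $(A,\nu)$*.
> 2. While some record is unsolved with $\emptyset$ granted, rate $1/g$, and all three rules, move it with its closure to *batch 0*.
> 3. The remaining records form the *kernel*.

For a batch with granted set $A$ and rate $t$, any $D\supseteq A$, and any test $e$,

$$\sum_{\rho\text{ in the batch}:\ D\subseteq B_\rho,\ e\in T_\rho\setminus B_\rho}\omega_\rho P(V_\rho\setminus D)<tc_e. \tag{2}$$

Indeed, all these records were present when the first of them was moved, and rule (b) did not apply.

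A peeled piece has two kinds of children.

**Hair children.** Choose a batch $(A,\nu)$, a set $D\supseteq A$ and a test $e$ for which the sum in (2) is nonempty. Keep the records in that sum and delete the phantoms of $D$ from them.

**The backbone child.** Take every $\rho$ in batch 0, every $e\in T_\rho\setminus B_\rho$, every $D\subseteq B_\rho$, and every $T'\in\mathcal G_{j,k}$ with $e\in T'$ and $T'\cap S_\rho=\emptyset$. For each such choice, create a record with goal $T'$, set $S'=D^\flat\setminus T'$, and weight

$$\omega'=\frac{g\,\omega_\rho P(V_\rho\setminus D)}{16^w\,c_e}. \tag{3}$$

The routine $\mathrm{Search}(B)$ treats $j=0,1,\dots$ in order. For each $k$, it starts from the *root piece*, which has one record of weight 1 and empty $S$ for each goal in $\mathcal G_{j,k}$. It generates and peels all descendants to depth $J$. It returns a nonempty kernel if it meets one.

**Lemma 2.** *Search runs in polynomial time. Every declared set is a goal, and no level exceeds $2/\eta$. Every piece is proper and has $M^{O(1)}$ records, each with $|V_\rho|\le w$ and $P(V_\rho)\ge(8M)^{-(J+1)}$. A nonempty kernel yields a procedure with success probability $p\ge M^{-O(1)}$ and expected cost*

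$$\lesssim gH\,\big(p+\mathbb E[N_{\rm touch}]/M\big).$$

*Proof.* See Appendix B.

### 4.4 Steering the optimal policy

To show that Search succeeds, we first make a good policy robust to the loss of a few tests. Let $\mathbb P$ denote the true law of a path through its decision tree.

**Lemma 3.** *Suppose a policy that never spends more than 1 verifies a region with probability at least $1/4$. Fix a constant $a$. There are $j$, $k$ and a decision tree of cost at most 1 on every path, with some leaves labelled by a goal of $\mathcal G_{j,k}$ verified at that leaf, such that:*

1. *$\mathbb P(\text{the leaf is labelled})\gtrsim1$.*
2. *No label contains a goal of level $j+1$.*
3. *Let node $h$ test $e\in T$, where $T$ labels a leaf below $h$. For every set $F$ of at most $a\log_2M+w$ tests disjoint from $T$,*
$$\mathbb P(\text{the label contains $e$ and avoids $F$}\mid h)\gtrsim c_e .$$

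*Proof.* See Appendix C.

A *steering* $q$ assigns a passing probability $q(h)\in[0,1]$ to each internal node. Let $Q$ be the resulting law of a path. The steering is *mild* if $Q\le M^{O(1)}\mathbb P$.

To discount tests that pass only because of steering, define along a path

$$r_q(U)=\prod_{h\text{ testing some }f\in U^\flat}\min\{1,\theta_f/q(h)\}.$$

A factor with $q(h)=0$ is taken to be 1. Let $I_\rho$ indicate that the label is $T_\rho$ and that $S_\rho$ is verified. The *share* of a piece is

$$\sigma=\mathbb E_Q\sum_\rho\omega_\rho I_\rho\,r_q(V_\rho).$$

Since $q\min\{1,\theta/q\}\le\theta$, induction on the tree gives

$$\mathbb E_Q\big[\mathbf 1(U\text{ is verified})\,r_q(U)\mid h\big]\le P(U) \tag{4}$$

for every set $U$ of tests not yet performed at $h$. Hence share never exceeds mass.

A backbone step increases the share. A hair step decreases the ratio of mass to share.

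**Lemma 4 (backbone).** *Suppose batch 0 has mass $\mu$ and share $\sigma\ge M^{-O(1)}$ under a mild steering, and $a$ is large enough. The backbone child has mass $\lesssim\mu M/k$, and share $\gtrsim g\sigma$ under some mild steering.*

*Proof.* See Appendix D.

**Lemma 5 (hair).** *Suppose batch $(A,\nu)$ has share $P(A)\sigma_A$ under a mild steering, where $\sigma_A\ge M^{-O(1)}$. For some $\pi\ge g/k$, a hair child has mass at most $\pi\nu/g$, and share $\gtrsim M^{-\eta(J+2)}\pi\sigma_A$ under some mild steering.*

*Proof.* See Appendix E.

Because $g$ exceeds $M^{1/4}$, these two gains cannot continue for $J$ steps.

**Lemma 6.** *If a policy that never spends more than $B$ verifies a region with probability at least $1/4$, then $\mathrm{Search}(B)$ returns a nonempty kernel.*

*Proof.* See Appendix F.

### 4.5 Solving the original problem using BRaCE

Let $\phi_e$ be the fraction of surviving regions that contain $e$.

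> **Algorithm 2: BRaCE**
>
> Until a region is verified or all regions are refuted:
>
> 1. Start with the largest power of two $B\le\min_ec_e$. Double $B$ until one of these moves is available:
>    - perform a new test $e$ with $c_e\le4B(1-\theta_e)\phi_e$;
>    - run the procedure of a kernel returned by $\mathrm{Search}(B)$.
> 2. Make that move and update the observations.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that BRaCE, run with a suitable parameter, solves Bern-DRD without error in expected polynomial time and has expected cost at most*

$$\big(m^{1/4+\varepsilon}+2^{C_\varepsilon(1+\ell)}\big)\,\mathrm{OPT}.$$

*Proof.* See Appendix G.

## 5 A Matching Lower Bound

We use the following case of the Hypergraph Dense versus Random conjecture [11, Conjecture 1.5, with $\alpha=1$ and $\beta=1-\delta$], taken for randomized algorithms.

**Conjecture.** *Fix $r\ge3$ and a small $\delta>0$, and let $K=\lfloor N^{1/(2-\delta)}\rfloor$. No polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $N$ vertices:*

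- *Random: each hyperedge is present independently with probability $N^{2-r}$.*
- *Dense: some $K$ vertices span a subhypergraph of average degree at least $K^{1-\delta}$.*

**Theorem 2.** *Under this conjecture, for every $\varepsilon>0$ there is $r$ such that no polynomial-time policy has ratio $O(m^{1/4-\varepsilon})$, even with unit costs, equal probabilities and regions of $r$ tests.*

*Proof.* See Appendix H.

## 6 Conclusion

When paths have $o(\log m)$ blocked edges in expectation, feasible path identification can be approximated within $O(m^{1/4+\varepsilon})$, and the exponent is conditionally optimal. In this range, competing with an adaptive policy costs no more in the exponent than solving Minimum $k$-Union.

Our closure rules enumerate subsets of a path. This becomes too wasteful when $\ell=\Theta(\log m)$, for example with fair edges and paths of logarithmic length, and that case remains open. The degree of the running time also grows with $1/\varepsilon$, so we make no claim of practical efficiency.

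## References

1. S. Choudhury, S. Javdani, S. Srinivasa, S. Scherer. Near-optimal edge evaluation in explicit generalized binomial graphs. NIPS, 2017.
2. C. Dellin, S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. ICAPS, 2016.
3. M. Bhardwaj, S. Choudhury, B. Boots, S. Srinivasa. Leveraging experience in lazy search. arXiv:2110.04669.
4. Y. Chen, S. Javdani, A. Karbasi, J. A. Bagnell, S. Srinivasa, A. Krause. Submodular surrogates for value of information. AAAI, 2015.
5. F. Navidi, P. Kambadur, V. Nagarajan. Adaptive submodular ranking and routing. arXiv:1606.01530.
6. H. Kaplan, E. Kushilevitz, Y. Mansour. Learning with attribute costs. STOC, 2005.
7. A. Deshpande, L. Hellerstein, D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726.
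8. S. Allen, L. Hellerstein, D. Kletenik, T. Ünlüyurt. Evaluation of DNF formulas. arXiv:1310.3673.
9. H. Diwan, L. Hellerstein, S. Khanna, J. Song. Stochastic minimum spanning tree identification with binary weights. arXiv:2610.40844.
10. A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities. STOC, 2010.
11. E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. arXiv:1611.07866.
12. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. APPROX, 2000.
13. K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Information Theory, 1986.
14. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Annals of Mathematics, 2021.
15. R. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. Theory of Probability and its Applications, 1959.
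16. S. Im, V. Nagarajan, R. van der Zwaan. Minimum latency submodular cover. ACM Trans. Algorithms, 2016.
17. P. Frankl. An extremal problem for two families of sets. European J. Combinatorics, 1982.
18. S. Janson. Poisson approximation for large deviations. Random Structures & Algorithms, 1990.

# Appendices

## A Proof of Lemma 1

Set the phantoms in $A$ to pass and toss the others. A record is *active* if its phantoms pass and an independent coin of bias $\lambda\omega_\rho$ succeeds. For each active record, perform its tests in closure order until one fails, reusing known outcomes. Let $N$ count the active records with valid goals. If $N>0$, choose one of them uniformly and run its finisher.

**Success.** We have $\mathbb EN=\lambda\mu(A)$. Grouping pairs of records by their intersection gives

$$\mathbb EN^2\le(1+2^wH')\,\mathbb EN .$$

Let $N'\le N$ count those whose finisher would succeed, so that $\mathbb EN'\ge p_j\mathbb EN$. By Cauchy–Schwarz, the success probability is

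$$\mathbb E[N'/N;\,N>0]\ge(\mathbb EN')^2/\mathbb EN^2 ,$$

which gives the claimed bound.

**Cost.** Running all $N$ finishers would cost at most $\lambda\mu(A)K_j$ in expectation.

A test added by rule (a) to the current closure $B'$ is requested by $\rho$ with probability $\lambda\omega_\rho P(B'\setminus A)$. It therefore costs at most $g\lambda\omega_\rho P(V_\rho\setminus A)$. These terms total at most $wg\lambda\mu(A)$.

A pair $(D,e)$ from rule (b) is used only if all of $D$ passes, and it is paid for at most once. These pairs cost at most

$$\sum_{(D,e)}P(D\setminus A)c_e\le\frac1t\sum_{(D,e)}\ \sum_{\rho:\,D\cup\{e\}\subseteq V_\rho}\omega_\rho P(V_\rho\setminus A)\le\frac{w2^w\mu(A)}t .$$

Finally, consider a pair $(D,e)$ from rule (c). The event that some test of $D$ is performed is independent of the outcomes on $D$. So the pair is used with probability at most $P(D)$ times the probability that some test of $D\cup\{e\}$ is performed. This also holds for $D=\emptyset$. Now $P(D)c_e\le g\,n(D\cup\{e\})/M$, and each hard part contains at most $L2^L$ pairs. Summing gives the last term. ∎

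## B Proof of Lemma 2

**Sizes.** A record at depth $i$ lies over a union of at most $i+1$ goals. This gives the bounds on $|V_\rho|$ and $P(V_\rho)$. There are at most $2^LM$ goals at each level, so a backbone step multiplies the number of records by at most $M^2$. Each piece has polynomially many children. Since $c_e\le1$, equation (3) keeps all weights at least $M^{-O(1)}$.

**Properness.** The root is proper. For a hair child, apply (1) in the parent to $U$ together with the deleted phantoms.

For the backbone child, fix $T'$ and $U$. Consider a record created from $(\rho,e,D,T')$ that appears in (1). Let $D_0$ be the part of $D$ lying over $T'\cup U^\flat$. The record contributes

$$\frac{g\,\omega_\rho P(V_\rho\setminus D_0)}{16^wc_e}.$$

There are at most $L$ choices of $e$ and $2^L2^w$ choices of $D_0$. For each $\rho$ there are at most $2^w$ choices of $D$. By (2) with $t=1/g$, the total is at most $L2^L4^w/16^w\le1$.

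**Goals.** When Peel declares a goal, apply Lemma 1 to the records containing $A$, with $\lambda=1/\mu(A)$. Since $A$ is a maximizer, we may take $H'=1$. The success probability is at least $p_{j+1}$, and the cost is at most $2w2^wg+wg+K_j\le K_{j+1}$.

By (1), each level-$j$ goal contributes at most 1 to $\mu(A)\ge H$. Hence $A\cap E$ lies in at least $H$ distinct level-$j$ goals. A hard part contains at most $2^L$ of them. By induction, every level-$j$ goal $T$ satisfies

$$n(T)\ge(H/2^L)^j\ge M^{j\eta/2}.$$

Thus $j\le2/\eta$. It follows that $p_j\ge2^{-O(L)}$ and $K_j\lesssim g$. The running time is polynomial because $L=O(\log 2m)$.

**Kernels.** Apply Lemma 1 with $A=\emptyset$, $\lambda=1$, $t=1/g$ and $H'=H$. A nonempty kernel has mass at least $M^{-O(1)}$. ∎

## C Proof of Lemma 3

We may assume the policy is deterministic and repeats no test. Regions of probability below $1/(8m)$ have total probability below $1/8$. Hence the policy verifies a candidate with probability at least $1/8$.

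Label each leaf that verifies some goal by a verified goal of the highest level. This gives (ii). Among the $O(\log M)$ pairs $(j,k)$, keep only the labels of the most likely pair. Their probability is some $z\gtrsim1$.

Put $s=\lfloor a\log_2M\rfloor+w$ and $\Gamma=\frac2z\binom{L+s}{L}$. While some triple $(h,T,F)$ as in (iii) has conditional probability below $c_e/\Gamma$, erase all labels below $h$ that contain $e$ and avoid $F$.

For a fixed $h$, the successive pairs $(T_i,F_i)$ satisfy

$$T_i\cap F_i=\emptyset,\qquad T_{i'}\cap F_i\ne\emptyset\quad(i<i').$$

The skew Bollobás theorem [17] states that such a sequence, with $|T_i|\le L$ and $|F_i|\le s$, has length at most $\binom{L+s}{L}$. Writing $e(h)$ for the test at $h$, the total erased probability is at most

$$\binom{L+s}{L}\frac1\Gamma\sum_h\mathbb P(h)c_{e(h)}\le z/2 .$$

When the process stops, (i) and (iii) hold. ∎

## D Proof of Lemma 4

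We first prove a fact that is also used in Appendix E. For steerings $q'$ and $q$, call a passed test *lucky* if its node has $q'(h)>16q(h)$.

**Claim.** *If $Q'\le NQ$, then $Q'(\text{more than $s$ lucky tests})\le\sqrt N\,2^{-s}$.*

Let $Z$ count the lucky tests on a path. At a node with $q'>16q$,

$$2\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le q'/2+\sqrt{1-q'}\le1 .$$

At every other node, $\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le1$. Induction on the tree gives $\sum_{\rm leaves}\sqrt{QQ'}\,2^Z\le1$. Hence $\mathbb E_{Q'}2^Z\le\sqrt N$, and Markov's inequality proves the claim.

**Mass.** Fix $(\rho,e,D)$. Since $T'$ avoids $S_\rho$, the set $A=T'\cap D^\flat$ lies in $B_\rho\cap E$. Rule (c) failed, so at most $2^LP(A)c_eM/g$ goals contain $A\cup\{e\}$. Each has $P(T'\setminus A)\le2/(kP(A))$. Summing over $A$ gives

$$\sum_{T'}P(T'\setminus D^\flat)\lesssim \frac{c_eM}{kg}.$$

By (3), the records created from $(\rho,e,D)$ have mass $\lesssim\omega_\rho P(V_\rho)M/k$. Now sum over $\rho$, $e$ and $D$.

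**Weight arriving at a node.** Let $h$ test $e$, and let $D$ be the part of $V_\rho$ lying over tests performed before $h$. Say that $\rho$ *arrives* at $h$ if:

- $e\in T_\rho\setminus B_\rho$;
- $D\subseteq B_\rho$, and all of $D^\flat$ passed;
- $T_\rho$ labels a leaf below $h$.

Define

$$Y(h)=\sum_{\rho\text{ arriving at }h}\omega_\rho\,r_q(D)\,P(V_\rho\setminus D),$$

and let $X$ be the sum of $Y$ along the path. If $I_\rho=1$, then $\rho$ arrives at the first node that tests an element of $T_\rho\setminus B_\rho$. By (4), $\mathbb E_QX\ge\sigma$. Also $X\le X_{\max}=M^{O(1)}$.

**Releasing the steering.** Lemma 3(iii) concerns the true law, so we need a place to stop steering. Let $W(h)$ be the $\mathbb P$-expected sum of $Y$ from $h$ onward, including $h$. Let $W^*$ be the maximum of $W$ along the path. For $v>0$ and an integer $u\ge1$,

$$\mathbb P(X\ge3uv,\ W^*\le v)\le2^{-u}. \tag{5}$$

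To see this, cut the path into blocks, closing a block as soon as its sum reaches $2v$. On the event in (5), every $Y(h)\le v$, so at least $u$ blocks close. A block starting at a node with $W\le v$ closes with conditional probability at most $1/2$, by Markov's inequality.

Take $u=\lceil a\log_2M\rceil$ and $v_0=\sigma/(12u)$. Let $v$ range over $v_0,2v_0,4v_0,\dots$, up to the first value at least $X_{\max}$. Call a path *good* if it lies in none of these events (5) and has at most $a\log_2M$ lucky tests for $q$ against the true law.

By mildness and the claim, $Q(\text{not good})X_{\max}\le\sigma/4$ when $a$ is large. On a good path,

$$X\le\sigma/4+6u\,W^*\,\mathbf 1(W^*>v_0).$$

There are $O(\log M)$ values of $v$, so one of them satisfies

$$v\,Q(\text{good},\,W^*\ge v)\gtrsim\sigma. \tag{6}$$

Let $q'$ follow $q$ until the first node $\tau$ with $W(\tau)\ge v$, and use the true probabilities from $\tau$ onward. It is mild with the same bound as $q$.

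**The new share.** Fix such a node $\tau$ with at most $a\log_2M$ lucky tests before it. Let $\rho$ arrive at a node $h$ at or below $\tau$, with $e$ and $D$ as above. Let $F$ consist of $S_\rho$ and those lucky tests that lie outside $T_\rho$.

By Lemma 3(iii), with probability $\gtrsim c_e$ given $h$, the label $T'$ contains $e$ and avoids $F$. The child record $\rho'$ created from $(\rho,e,D,T')$ then has $I_{\rho'}=1$.

Every lucky test of $T'$ before $\tau$ belongs to $T_\rho$, and hence to $D^\flat$. Therefore

$$r_{q'}(V_{\rho'})\ge16^{-L}r_q(D).$$

A leaf and a child record determine $h$, so nothing is counted twice. By (3), the contribution to the new share given $\tau$ is $\gtrsim gW(\tau)\ge gv$. Equation (6) finishes the proof. ∎

## E Proof of Lemma 5

**Granting $A$.** At nodes testing $f\in A^\flat$, replace $q$ by $q_A=\min\{1,q/\theta_f\}$. Elsewhere let $q_A=q$. Then $Q_A\le Q/P(A)$, so $q_A$ is mild. Since $q\min\{1,\theta_f/q\}=\theta_fq_A$ at the changed nodes,

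$$\sigma_A=\mathbb E_{Q_A}\sum_\rho\omega_\rho I_\rho\,r_q(V_\rho\setminus A).$$

For a node $h$ and a set $D\supseteq A$, define

$$v_h(D)=\sum_\rho\omega_\rho\,\mathbb E_{Q_A}\big[I_\rho\,r_q(V_\rho\setminus A)\mid h\big].$$

The sum is over the records of the batch for which $D\subseteq B_\rho$ and $h$ is the first node on its path to test an element of $T_\rho\setminus B_\rho$. Then $\sum_hQ_A(h)v_h(A)=\sigma_A$, and $v_h\le M^{O(1)}$.

**Choosing a spread link.** At each node with $v_h(A)>0$, choose $D_h\supseteq A$ to maximize $v_h(D)P(D)^{-\eta}$. By Lemma 2,

$$v_h(D_h)\ge(8M)^{-\eta(J+1)}v_h(A).$$

By maximality, for every $U$ disjoint from $D_h$,

$$v_h(D_h\cup U)\le P(U)^\eta\,v_h(D_h). \tag{7}$$

Group these nodes by the pair $(e(h),D_h)$. A path meets each group at most once. Let $G_{e,D}$ be the event that it meets group $(e,D)$, and put

$$z_{e,D}=\sum_{h\text{ in the group}}Q_A(h)v_h(D),\qquad \sigma_1=(8M)^{-\eta(J+1)}\sigma_A .$$

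Then $\sum z_{e,D}\ge\sigma_1$. Every path costs at most 1, so $\sum Q_A(G_{e,D})c_e\le1$.

There are $N_0=M^{O(1)}$ groups. Discard those with $z_{e,D}<\sigma_1/(2N_0)$. Among the rest, some group $(e,D)$, with event $G$, satisfies

$$z_{e,D}/Q_A(G)\ge\sigma_1c_e/2. \tag{8}$$

For this group $z_{e,D}\ge M^{-O(1)}$, and hence $Q_A(G)\ge M^{-O(1)}$.

**The child.** Take the hair child given by $(D,e)$, and put $\pi=P(D\cap E)c_e$. By (2), its mass is at most $\pi\nu/g$. Rule (a) failed for each of its records, so

$$\pi>g\,P(D\cap E)\,P(T_\rho\setminus B_\rho)\ge gP(T_\rho)\ge g/k .$$

**Its share.** Let $Q'=Q_A(\cdot\mid G)$, with steering $q'$. This steering is mild, and it agrees with $q_A$ at and below the nodes of the group.

Apply the claim of Appendix D to $q'$ against $q_A$. For some $s=O(\log M)$, the nodes of the group preceded by at most $s$ lucky tests carry at least half of $z_{e,D}$. Fix such a node $h$.

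For a record counted in $v_h(D)$, let $U_\rho$ be the part of $V_\rho\setminus D$ lying over these lucky tests. They precede $h$, so $U_\rho\subseteq B_\rho$. There are at most $\binom{2s+w}{w}$ possible sets $U_\rho$. By (7), the records with $P(U_\rho)<M^{-\eta}$ carry a fraction at most

$$\binom{2s+w}{w}M^{-\eta^2}\le\frac12$$

of $v_h(D)$.

Consider any other record $\rho$, and let $\rho'$ be its image in the child. Then $I_{\rho'}\ge I_\rho$. Each test $f$ in $D\cap E$ or $U_\rho^\flat$ contributes a factor at least $\theta_f$ to $r_{q'}(V_{\rho'})$. Each remaining test contributes at least $1/16$ of its factor under $q$. Thus

$$r_{q'}(V_{\rho'})\ge P(D\cap E)\,M^{-\eta}\,16^{-w}\,r_q(V_\rho\setminus A).$$

Summing over these records and nodes, the share under $q'$ is

$$\gtrsim P(D\cap E)\,M^{-\eta}\,z_{e,D}/Q_A(G).$$

By (8), this is $\gtrsim M^{-\eta(J+2)}\pi\sigma_A$. ∎

## F Proof of Lemma 6

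Suppose every kernel is empty. Take $j$, $k$ and the tree from Lemma 3. Under the true law, the root piece has share $\gtrsim1$. Records discarded when a goal is declared have share zero, by Lemma 3(ii). Hence the share of every piece lies in its batches.

If $k\le g$, rule (a) solves every record and there are no batches, a contradiction. So $k>g$. By (1), every piece then has mass at most $2^{L+1}M/k\le M$.

**One step.** Consider a piece of mass $\mu$ with share $\sigma\ge M^{-O(1)}$ under a mild steering. If batch 0 has share at least $\sigma/2$, apply Lemma 4.

Otherwise, for one of the $O(\log M)$ values of $\nu$, the batches $(A,\nu)$ together have share $\gtrsim\sigma$. Consider the moment Peel first uses this $\nu$, and let $\mu_0$ be the mass then. We have $\mu_0\le\min\{\mu,2\nu\}$. Every $A$ used with this $\nu$ has $\mu(A)\ge\nu$ at that moment, so

$$\sum_AP(A)\,\nu\le2^w\mu_0 .$$

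Some batch therefore has share $P(A)\sigma_A$ with $\sigma_A\gtrsim\sigma\nu/\mu_0$. In particular, $\sigma_A\gtrsim\sigma$ and $\nu/\sigma_A\lesssim\mu/\sigma$. Apply Lemma 5 to this batch.

**The potential.** Write

$$x=\log_M\sigma,\qquad y=\log_M(\mu/\sigma)\ge0,\qquad \gamma=\tfrac14+\varepsilon,\qquad \kappa=\log_Mk,\qquad \xi=\varepsilon/16 .$$

Since $\eta(J+2)=\xi/2$, for large $C$ the chosen child satisfies one row of the table.

| Step | Share | Mass over share |
|---|---|---|
| backbone | $x'\ge x+\gamma-\xi$ | $y'\le y+1-\kappa-\gamma+\xi$ |
| hair | $x'\ge x+\gamma-\kappa-\xi$ | $y'\le y-\gamma+\xi$ |

Put $b=\kappa-\gamma+\varepsilon$ and $\Phi=\gamma x-by$. Since $g<k\le16M$, we have $0<b<1$.

A hair step raises $\Phi$ by at least $\varepsilon\gamma-2\xi\ge\varepsilon/8$. For a backbone step, note that $b+(1-\kappa-\gamma)=\frac12-\varepsilon$. The increase is therefore at least

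$$\gamma^2-b(1-\kappa-\gamma)-2\xi\ \ge\ \left(\tfrac14+\varepsilon\right)^2-\left(\tfrac14-\tfrac\varepsilon2\right)^2-2\xi\ \ge\ \varepsilon/8 .$$

The root has $\Phi\ge-2$, so after $J$ steps $\Phi\ge1$. But $\sigma\le\mu\le M$ gives $\Phi\le\gamma<1$, a contradiction.

**Order of constants.** Each step loses at most a factor $M$ in share. A backbone step preserves the mildness bound. A hair step multiplies it by $1/(P(A)Q_A(G))$, whose exponent does not depend on $a$. So over $J$ steps, the exponents for share and mildness are bounded in terms of $\varepsilon$ alone. We fix $a$ from these bounds and then fix $C$. ∎

## G Proof of Theorem 1

Define the *progress* of a single-test move as the fraction of surviving regions it refutes. Define the progress of a kernel move as its success indicator plus $N_{\rm touch}/M$.

By Lemma 2, there is $\Lambda\lesssim gH$ such that every move made at budget $B$ has conditional expected cost at most $\Lambda B$ times its conditional expected progress.

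Total progress is at most $\Pi=2+\ln m+L$ on every run. The refuted fractions sum to at most $1+\ln m$, and success occurs at most once. A region is touched at most $L$ times as a candidate, because each touch removes a test from its hard part.

Let $C^*$ be the cost of an optimal policy in the true world. Suppose $\Pr(C^*\le B\mid\text{history})\ge1/2$. We show that a move is available at budget $B$.

Run the optimal policy with known outcomes free, and stop it before it exceeds $B$. If it verifies a region with probability at least $1/4$, Lemma 6 supplies a move. Otherwise it refutes all regions with probability at least $1/4$. Let $\delta_e$ be its probability of performing $e$. Then

$$\sum_e\delta_e(1-\theta_e)\phi_e\ge\tfrac14,\qquad\sum_e\delta_ec_e\le B,$$

so a single-test move is available.

Let $B_i$ be the budget of move $i$. Either $B_i/2$ offered no move, or $B_i\le\min_ec_e$. In both cases,

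$$\Pr(C^*>B_i/2\mid\text{history})\ge1/2 .$$

Applying this at the first move with $B_i>b$ gives

$$\Pr(\exists i:B_i>b)\le2\Pr(C^*>b/2).$$

The expected cost of BRaCE is therefore at most

$$\Lambda\int_0^\infty\mathbb E\sum_i\mathbf 1(B_i>b)\,\mathrm{progress}_i\,db\ \le\ \Lambda\Pi\int_0^\infty2\Pr(C^*>b/2)\,db\ =\ 4\Lambda\Pi\cdot\mathrm{OPT}.$$

For large $C$,

$$4\Lambda\Pi\le M^{1/4+2\varepsilon}\le m^{1/4+2\varepsilon}+2^{CL}.$$

Replacing $\varepsilon$ by $\varepsilon/2$ gives the stated ratio.

There are at most $|E|$ single-test moves, and each kernel move ends the run with probability at least $M^{-O(1)}$. So the expected running time is polynomial. The policy stops only with a certificate. ∎

## H Proof of Theorem 2

We may assume $\varepsilon$ is small. Put

$$\delta=\varepsilon/4,\qquad d=\lceil2/\delta\rceil,\qquad r=\lceil d/\delta\rceil,\qquad s=\lfloor N^{1-3\delta}\rfloor .$$

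Suppose a policy with ratio $O(m^{1/4-\varepsilon})$ exists. We construct a distinguisher.

If some pair of vertices lies in more than $\log N$ hyperedges, answer Dense. Otherwise make the vertices unit-cost tests and the hyperedges regions, so that $m\le N^2\log N$. Give all tests a common rational probability $\theta$ with $\theta^r=\Theta(N^{\delta-1})$. Run the policy for $s$ tests in a sampled world. Answer Dense exactly when it verifies a region.

**Dense case.** The dense set spans $\Omega(N)$ hyperedges, of which $\lambda=\Omega(N^\delta)$ are valid in expectation. By the pair bound, each vertex lies in at most $K\log N$ of these hyperedges.

Let $\Delta$ be the sum, over ordered intersecting pairs of these hyperedges including equal pairs, of the probability that both are valid. Then

$$\Delta\le\lambda\,(rK\theta^{r-1}+r^2)\log N=O(\lambda\log N).$$

Janson's inequality [18] bounds the probability that none is valid by $\exp(-\lambda^2/2\Delta)=o(1/N)$. Testing the dense set first shows that $\mathrm{OPT}\le K+1$.

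The assumed policy therefore makes $O(N^{1-2\varepsilon+\delta})=o(s)$ tests in expectation. With high probability it verifies a region within $s$ tests.

**Random case.** The pair bound holds with high probability. For a fixed set of $s$ vertices, the expected number of hyperedges meeting it in at least $d$ vertices is at most

$$s^dN^{r-d}N^{2-r}\le N^{-4}.$$

The probability that there are at least $s$ such hyperedges is at most $N^{-4s}$. A union bound over the at most $N^s$ sets shows that, with high probability, every set has fewer than $s$.

Fix a hypergraph with this property. When $d$ vertices of a hyperedge have just been tested, its other vertices are all valid with conditional probability $\theta^{r-d}$. Hence any policy verifies a region within $s$ tests with probability at most

$$s\,\theta^{r-d}=O\big(N^{1-3\delta-(1-\delta)^2}\big)=O(N^{-\delta}).$$

The distinguisher succeeds in both cases, contradicting the conjecture. ∎
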